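# Optimal Unbiased Evaluation of Conditional Generative Models via Sequential Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The average maximum mean discrepancy (AMMD) measures the distance from a conditional generative model to the true conditional distribution. Given $n$ inputs, with $r$ real and $m$ generated outputs per input, Huang, Lam and Zhang estimate $A=\mathrm{AMMD}^2$ up to an additive constant. Their estimator has variance $K_0/n+O(1/N)$, where $N=n\min\{m,r\}$. For $r\ge2$, we use the same data and the same expected number of generator calls to estimate $A$ itself, without bias and with variance at most
$$\frac An+O\Big(\frac{A\log(e/A)+1/r}{N}+\frac{\log^2(eN)}{N^2}\Big).$$
We also determine the minimax risk over $\{A\le a\}$, up to constant factors in all four parameters $n,m,r,a$, for three ways of allocating the calls. Given enough real data, estimating AMMD to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-3})$ calls under equal allocation and $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ under the best allocation planned in advance. Under sequential allocation it takes $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$. No smoothness in the input is assumed.

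## 1 Introduction

A conditional generative model represents aleatoric uncertainty by producing random responses to an input. To assess it, one compares its responses with real ones at the same inputs. Huang, Lam and Zhang [1] introduced AMMD for this purpose. Generator calls can be expensive, and a good generator has a small discrepancy that is easily hidden by simulation noise. It is therefore important to know how accurately a small AMMD can be measured on a given budget.

Three approaches are available, and each leaves this question open.

1. *Monte Carlo with equal allocation.* The estimator of [1] makes the same number of calls at every input. Its variance bound does not shrink as the generator improves, and no lower bound accompanies it.
2. *Nearest neighbors.* Chatterjee, Niu and Bhattacharya [2] estimate AMMD consistently from one response per input by pooling nearby inputs. Without regularity in the input, such consistency cannot be uniform (Theorem 3).
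3. *Paired comparison.* Song, Ma, Yang and Shao [3] find minimax rates for deciding which of two generators has the smaller AMMD, again from one response per input. This ranks the generators but does not measure how far either is from the truth.

We work in the multi-output setting of [1], where each input has $r\ge2$ real responses. Examples include class-conditional data, and emulation of a stochastic simulator or a teacher model. Our estimator abandons most inputs after a few calls, continues at the others according to the evidence so far, and reweights to remain unbiased.

The results go beyond earlier work in two respects. 1) The variance bound in Theorem 5 of [1] is replaced by one that decreases with the unknown discrepancy (Theorem 2). 2) We find the exact order of the minimax risk, logarithms included (Theorem 3). When $r$ is large, equal allocation loses a polynomial factor and planning in advance loses exactly one logarithm.

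## 2 Related Work

**Conditional Kernel Discrepancies.** The maximum mean discrepancy (MMD) and its U-statistic estimator are due to Gretton et al. [4]. AMMD is called the expected conditional MMD in [2, 3], and it belongs to a family of conditional discrepancies studied in [5]. The closest optimality result is [3]. For comparing two generators at $r=1$, it shows that equal allocation is rate-optimal even against sequential procedures. Our target and data differ from theirs, so neither result contains the other.

**Nested Simulation.** Squared AMMD is the second moment of a Hilbert-valued conditional mean. Sun, Apley and Staum [6] optimize a common inner sample size for the variance of a scalar conditional mean. Several of our tools are standard in simulation: adaptive inner sample sizes [7], randomized truncation with inverse-probability weights [8], and pilot samples followed by random continuation [9]. We also use a median-of-means test. Our contribution on this side is a continuation rule that is optimal uniformly as the target tends to zero.

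**Populations of Coins.** Examining geometrically fewer items at geometrically greater depth is Levin's work investment strategy; see [10]. Jamieson, Haas and Recht [11] find a biased coin at a cost that is optimal up to logarithms. Lee and Valiant [12] optimally estimate the fraction of positive coins when the two types are separated by a known gap, and show that non-adaptive sampling loses a logarithm. We borrow their ideas of tuning by a preliminary estimate and of decomposing information coin by coin. Our problem has no gap, and the main step in our lower bound controls all scales of bias at once.

## 3 Average Maximum Mean Discrepancy and Simulation Designs

### 3.1 The Discrepancy

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces. Write $P_X$ for the input law, and $P_x,Q_x$ for the real and generated response laws at $x$. Let $k$ be a measurable kernel on $\mathcal Y$ with separable reproducing kernel Hilbert space and feature map $\phi$.

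**Assumption 1.** For every $x$, independent $Y\sim P_x$ and $\hat Y\sim Q_x$ satisfy $\mathbb E\|\phi(Y)-\phi(\hat Y)\|^2\le1$.

This is a uniform version of the moment condition in [1]. After rescaling, it holds for every bounded kernel, including those used in [1]. It also covers unbounded kernels for which the conditional means of $k(y,y)$ are uniformly bounded. The next assumption is needed only for lower bounds.

**Assumption 2.** The set $\mathcal X$ is infinite, and some $y_+,y_-\in\mathcal Y$ satisfy $\kappa:=\|\phi(y_+)-\phi(y_-)\|^2\in(0,1]$.

Define
$$\Delta(x)=\mathbb E_{P_x}\phi(Y)-\mathbb E_{Q_x}\phi(\hat Y),\qquad \theta(x)=\|\Delta(x)\|^2,$$
$$A=\mathrm{AMMD}^2(P,Q)=\mathbb E\,\theta(X),\qquad K=\operatorname{Var}\theta(X).$$
Since $0\le\theta\le1$, we have $K\le A\le1$. For $a\in(0,1]$, let $\mathcal P(a)$ be the set of pairs $(P,Q)$ that satisfy Assumption 1 and have $A\le a$.

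### 3.2 Designs and Risk

The data are i.i.d. inputs $x_1,\dots,x_n$, each with $r$ conditionally independent real outputs. A generator call at $x$ returns a fresh draw from $Q_x$. The expected number of calls must be at most $M=nm\ge2$ for every pair under consideration. Here $m>0$ need not be an integer. Put
$$N=n\min\{m,r\}.$$

We distinguish three nested classes of designs.

- A **balanced** design fixes integers $1\le n'\le n$ and $t\ge1$ with $n't\le M$, and makes $t$ calls at each of $x_1,\dots,x_{n'}$.
- A **preplanned** design chooses any list of query points from the real data and a random seed, before seeing any generated output.
- A **sequential** design may also use earlier generated outputs to choose each query point and to decide when to stop.

In each class, the estimate may be any measurable function of everything observed. For $\bullet\in\{\mathrm{bal},\mathrm{pre},\mathrm{seq}\}$, let
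$$R_\bullet(a)=\inf_{\text{design},\,\hat A}\ \sup_{(P,Q)\in\mathcal P(a)}\mathbb E(\hat A-A)^2 .$$
Write $\ell(a)=\log(e/a)$ and
$$\psi_{\rm bal}(a)=\sqrt a,\qquad \psi_{\rm pre}(a)=a\,\ell(a)^2,\qquad \psi_{\rm seq}(a)=a\,\ell(a),$$
with $\psi_\bullet(0)=0$. The constants in $C$, $\lesssim$ and $\asymp$ are absolute, except that constants in lower bounds may depend on $\kappa$.

## 4 Optimal Estimation of AMMD

We first recall the estimator of [1]. We then construct ours, establish its optimality, and compare the three designs. Proofs are in Sections A and B.

### 4.1 Previous Work on Monte Carlo Estimation of AMMD

Theorem 5 of [1] gives an unbiased estimator of $A-C_0$, where $C_0=\mathbb E\|\mathbb E[\phi(Y)\mid X]\|^2$. Its variance is
$$\frac{K_0}{n}+O\Big(\frac1N\Big),\qquad K_0=\operatorname{Var}\big(\theta(X)-\|\mathbb E[\phi(Y)\mid X]\|^2\big). \tag{1}$$
This has two limitations.

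**Noise at a Perfect Fit:** In general, neither term in (1) vanishes when $Q=P$.

**Equal Allocation:** For $r\ge2$, one can restore $C_0$ with a U-statistic, which cancels part of the noise. The design is still balanced, however. A small $A$ may come from large errors at rare inputs or from small errors everywhere. The first case needs many inputs, and the second needs many calls per input. A common number of calls cannot serve both well.

### 4.2 A Sequential Unbiased Estimator

Fix an input $x$. A *difference* is a vector $D=\phi(Y)-\phi(\hat Y)$, formed from an unused real output and one new generator call. Differences are i.i.d. with mean $\Delta(x)$. Any $t\ge2$ of them give the unbiased estimate
$$U_t=\frac1{t(t-1)}\sum_{j\ne l}\langle D_j,D_l\rangle$$
of $\theta(x)$. All inner products and norms below can be computed from $k$.

Let $v\in(0,1]$ be a guess for $A$. For $\bullet\in\{\mathrm{pre},\mathrm{seq}\}$, put
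$$c_\bullet(v)=\frac{\psi_\bullet(v)+1/r}{v}.$$
Suppose first that $r\ge4$. Let $T$ be the largest power of two not exceeding $\min\{r/2,2/v\}$, and call $\mathcal T=\{2,4,\dots,T\}$ the set of *levels*. Let $L$ be the smallest power of two with $L\ge4\ell(v)$, and put $q=1/(vT^2)$.

At level $t$, a pilot sample $D_1,\dots,D_t$ supplies two statistics.

- Split it into two halves. Let $B_t$ be the larger squared norm of the two half means.
- If $t\ge L$, split it into $L$ equal blocks. There is a *signal* at $t$ if at least $L/2$ block means have squared norm greater than $32L/t$. There is no signal when $t<L$.

Define the weights
$$w_t^{\rm seq}=q+\min\Big\{1,\ \min_{s\in\mathcal T,\,s<t}\Big(\frac1s+B_s\Big)\Big\},\qquad w_t^{\rm pre}=q+\frac Lt,$$
where an empty minimum is $\infty$. For either choice, set
$$p_t=\min\{1,\beta w_t\},\qquad \beta=\frac{m}{4C_1c_\bullet(v)},\qquad s_0=\Big\lfloor\frac{\min\{m,r\}}2\Big\rfloor,$$
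where $C_1$ is the absolute constant in Lemma 5. The procedure at $x$ is as follows.

1. Draw $V\sim\mathrm{Uniform}[0,1]$ and set $t=2$.
2. If $V>p_t$, return $Z=0$. Otherwise, extend the pilot to $t$ differences.
3. If $t<T$ and there is no signal at $t$, double $t$ and go to step 2.
4. Set $\sigma=t$. Compute $U$ from $\max\{\sigma,s_0\}$ fresh differences, and return $Z=U/p_\sigma$.

The pilot and the fresh sample each use at most $r/2$ real outputs. For $r\in\{2,3\}$, we instead return $U_2/p$ with probability $p=\min\{1,m/2\}$, and zero otherwise.

**Proposition 1.** *Let $r\ge2$, $v\in(0,1]$ and $\bullet\in\{\mathrm{pre},\mathrm{seq}\}$. The procedure can be run as a design of class $\bullet$ with at most $m$ expected calls. It satisfies*
$$\mathbb E[Z\mid x]=\theta(x),\qquad \operatorname{Var}(Z\mid x)\lesssim\frac{(\theta(x)+v)\,c_\bullet(v)}{\min\{m,r\}}.$$

Let $\hat A_v$ be the average of independent runs at the $n$ inputs. To remove the guess $v$ when $r\ge4$, we compute the sequential version twice. The two passes use disjoint sets of $\lfloor r/2\rfloor$ real outputs per input, and each has budget $m/2$ per input. The first pass uses
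$$v_0=\max\Big\{\frac{\log(eN)}N,\ \frac1{\sqrt{Nr}}\Big\}\le1$$
and returns $\tilde A$. The second uses $\hat v=\min\{1,\max\{v_0,\tilde A\}\}$ and returns our estimator $\hat A$. For $r\in\{2,3\}$ no guess is needed, and $\hat A$ is a single pass.

**Theorem 2.** *Let $r\ge2$. Under Assumption 1, the estimator $\hat A$ makes at most $nm$ expected generator calls and is unbiased for $A$. Moreover,*
$$\operatorname{Var}(\hat A)\le\frac Kn+C\Big(\frac{A\log(e/A)+1/r}{N}+\frac{\log^2(eN)}{N^2}\Big).$$

The right side is always $K/n+O(1/N)$, which has the form of (1). Now, however, $K\le A$, and the coefficient of $1/N$ tends to zero as the generator improves and $r$ and $N$ grow.

### 4.3 The Minimax Risk

**Theorem 3.** *Under Assumption 2, for all $n\ge1$, $r\ge2$, $M\ge2$, $a\in(0,1]$ and $\bullet\in\{\mathrm{bal},\mathrm{pre},\mathrm{seq}\}$,*
$$R_\bullet(a)\asymp\min\Big\{a^2,\ \frac an+\frac{\psi_\bullet(a)+1/r}{N}\Big\}. \tag{2}$$
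*For $r=1$, all three risks are of order $a^2$, whatever $n$ and $M$ are.*

The lower bounds allow biased estimators that know $a$ and $P_X$ and read all the real data at no cost. The first entry of the minimum is attained by reporting zero.

Whenever the second entry is the smaller, the estimator of Theorem 2 attains the sequential rate without knowing $a$. In that case $a\ge\ell(a)/N$. If $a<N^{-1/2}$, then $\psi_{\rm seq}(a)\ge\ell(a)^2/N\gtrsim\log^2(eN)/N$. If $a\ge N^{-1/2}$, the same conclusion follows from $\psi_{\rm seq}(a)\ge a$. Thus the last term of Theorem 2 is absorbed.

### 4.4 Comparisons among Designs

Let $\mathcal E_\bullet$ be the minimax mean squared error for $\mathrm{AMMD}=\sqrt A$ over the whole class $\mathcal P(1)$.

**Corollary 4.** *Under Assumption 2, for $r\ge2$,*
$$\mathcal E_\bullet\asymp\frac1n+\frac1{\sqrt{Nr}}+\chi_\bullet(N),$$
*with $\chi_\bullet$ as in the table. The last column gives the order of the budget needed for root mean squared error $\varepsilon\to0$, when $n,r\ge C\varepsilon^{-2}$.*

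| Design | $\chi_\bullet(N)$ | Generator calls |
|---|---|---|
| Balanced | $N^{-2/3}$ | $\varepsilon^{-3}$ |
| Preplanned | $\log^2(eN)/N$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ |
| Sequential | $\log(eN)/N$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |

For the target $A-C_0$, [1] recommends two calls per input when inputs are plentiful. For AMMD itself, that allocation needs at least order $\varepsilon^{-4}$ calls (Section B.5).

The joint discrepancy JMMD of [1] is the norm of a single mean. With bounded kernels, a U-statistic estimates it from $O(\varepsilon^{-2})$ calls. Theorem 8 of [1] shows that AMMD dominates JMMD. Given enough replicates, the stronger discrepancy costs only one logarithmic factor more than this bound.

## 5 Conclusions

We have determined the minimax risk of AMMD estimation for three classes of simulation designs. A single unbiased estimator attains the sequential rate whenever reporting zero is not already rate-optimal. The gains rely on replicated real outputs: by (2), the three classes have the same rate when $r\le a^{-1/2}$. We count expected generator calls rather than kernel evaluations, and we have not optimized constants or run experiments. Practical tuning and use in training remain to be studied.

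## A Proofs of the Upper Bounds

In Sections A.1 and A.2, we condition on $x$ and drop it from the notation. We imagine all pilot differences $D_1,\dots,D_T$ drawn in advance. Then $\sigma$ is defined on every run, as the first level with a signal, or as $T$ if there is none. It is independent of $V$.

Put $e_j=D_j-\Delta$, so that $\mathbb E\|e_j\|^2\le1$. A mean $\bar D$ of $u$ differences satisfies
$$\mathbb E\|\bar D-\Delta\|^2\le\frac1u,\qquad \mathbb P\big(\|\bar D\|^2\le\theta/4\big)\le\frac4{u\theta}\quad(\theta>0). \tag{3}$$
The second bound holds because the event forces $\|\bar D-\Delta\|^2\ge\theta/4$. Next, the orthogonal decomposition
$$U_t-\theta=\frac2t\sum_j\langle\Delta,e_j\rangle+\frac1{t(t-1)}\sum_{j\ne l}\langle e_j,e_l\rangle$$
gives
$$\operatorname{Var}U_t\le\frac{4\theta}t+\frac4{t^2},\qquad \mathbb EU_t^2\le2\theta^2+\frac8{t^2}. \tag{4}$$
The definitions also give
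$$\frac1T\le v+\frac4r,\quad qT\le1+\frac4{vr},\quad|\mathcal T|\le2\ell(v),\quad 4\le L\le8\ell(v),\quad2^{-L}\le v. \tag{5}$$
Both weight sequences are nonincreasing and satisfy $w_t\ge q+1/t$.

### A.1 The Pilot

**Lemma 5.** *For $r\ge4$, the following hold.*

(a) $\theta\,\mathbb E\sigma\lesssim L$.

(b) $\mathbb E[\sigma^{-1}\mathbf 1\{\sigma<T\}]\le\theta+v$.

(c) $\theta\,\mathbb E[1/w_\sigma]\lesssim1$ *for both choices of weights.*

(d) *For an absolute constant $C_1$,*
$$\mathbb E\sum_{t\in\mathcal T,\,t\le\sigma}t\,w_t^{\rm seq}\le C_1c_{\rm seq}(v),\qquad \sum_{t\in\mathcal T}t\,w_t^{\rm pre}\le C_1c_{\rm pre}(v).$$

*Proof.* In (a) and (c), we may assume $\theta>0$.

(a) Let $t_0$ be the smallest power of two with $t_0\ge128L/\theta$. At a level $t\ge t_0$, the threshold $32L/t$ is at most $\theta/4$. By (3), each block fails to exceed it with probability at most $4L/(t\theta)$. A union bound over sets of $L/2$ blocks gives
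$$\mathbb P(\sigma>t)\le2^L\Big(\frac{4L}{t\theta}\Big)^{L/2}=\Big(\frac{16L}{t\theta}\Big)^{L/2}\le\Big(\frac{t_0}t\Big)^2.$$
Hence $\mathbb E\sigma\le t_0+\sum_{t\in\mathcal T,\,t\ge t_0}t\,\mathbb P(\sigma>t)\le3t_0\lesssim L/\theta$.

(b) Suppose $t\ge L$ and $t\theta\le1$. A block mean has expected squared norm at most $\theta+L/t\le2L/t$. It therefore exceeds the threshold with probability at most $1/16$. A signal at $t$ has probability at most $2^L16^{-L/2}\le v$. Levels with $t\theta\le1$ thus contribute at most $v\sum_{t\in\mathcal T}1/t\le v$. At every other level, $1/t<\theta$.

(c) For preplanned weights, $1/w_\sigma\le\sigma/L$, and (a) applies. For sequential weights,
$$\frac1{w_\sigma}\le\frac4\theta+\sum_{s\in\mathcal T}s\,\mathbf 1\{B_s<\theta/4\}.$$
The two half means are independent, so (3) gives $\mathbb P(B_s<\theta/4)\le\min\{1,64/(s\theta)^2\}$. Splitting the dyadic sum at $s=8/\theta$ bounds its expectation by $32/\theta$.

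(d) We have $B_s\le2\theta+E_s$, where $E_s$ is twice the sum of the squared errors of the two half means. By (3), $\mathbb EE_s\le8/s$. For $t\ge4$,
$$t\,w_t^{\rm seq}\le qt+2+2\theta t+tE_{t/2},$$
while $2w_2^{\rm seq}=2q+2$. The expected sum is therefore at most $2qT+18|\mathcal T|+4\theta\,\mathbb E\sigma$. The preplanned sum is at most $2qT+L|\mathcal T|$. Now apply (a) and (5). ∎

### A.2 Proof of Proposition 1

For $r\in\{2,3\}$, the procedure is preplanned and unbiased, and its expected cost is $2p\le m$. By (4), its variance is $O(1/p)=O(1/\min\{m,r\})$. This suffices because $vc_\bullet(v)\ge1/3$. Now let $r\ge4$.

**Cost.** The number of calls is at most $s_0+2\sum_{t\in\mathcal T,\,t\le\sigma}t\,\mathbf 1\{V\le p_t\}$. For sequential weights, Lemma 5(d) bounds its mean by $m/2+2\beta C_1c_{\rm seq}(v)=m$.

For preplanned weights, the $p_t$ are deterministic. Draw $V$ and order
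$$s_0+2\sum_{t\in\mathcal T}t\,\mathbf 1\{V\le p_t\}$$
calls in advance. These suffice for any run, and their expected number is again at most $m$.

**Mean.** Put $\sigma'=\max\{\sigma,s_0\}$. Since $p_t$ is nonincreasing,
$$Z=\frac{\mathbf 1\{V\le p_\sigma\}}{p_\sigma}\,U_{\sigma'}.$$
The pilot, $V$ and the fresh differences are independent. Thus $Z$ has mean $\theta$ given the pilot.

**Variance.** Use (4) and $1/p_\sigma\le1+1/(\beta w_\sigma)$ to obtain
$$\operatorname{Var}Z\le\mathbb E\Big[\frac{4\theta}{\sigma'}+\frac4{\sigma'^2}\Big]+\frac1\beta\,\mathbb E\Big[\frac{2\theta^2}{w_\sigma}+\frac8{\sigma^2w_\sigma}\Big].$$
We have $\sigma'\ge\sigma$ and $\sigma'\ge\min\{m,r\}/4$. Lemma 5(b) and (5) give $\mathbb E[1/\sigma]\le\theta+2v+4/r$. The first expectation is therefore $O\big((\theta+v+1/r)/\min\{m,r\}\big)$.

In the second expectation, $1/(\sigma^2w_\sigma)$ is at most $1/\sigma$ when $\sigma<T$. It is at most $1/(T^2q)=v$ when $\sigma=T$. By Lemma 5(b) and (c), this expectation is $O(\theta+v)$. The claim follows from the value of $\beta$ and the inequality $(\theta+v)c_\bullet(v)\ge\theta+v+1/r$. ∎

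### A.3 Proof of Theorem 2

Let $\bar A=n^{-1}\sum_i\theta(x_i)$, which has mean $A$ and variance $K/n$. Proposition 1 gives
$$\mathbb E[\hat A_v\mid x_1,\dots,x_n]=\bar A,\qquad \operatorname{Var}(\hat A_v\mid x_1,\dots,x_n)\lesssim\frac{(\bar A+v)\,c_\bullet(v)}N. \tag{6}$$
For $r\in\{2,3\}$, taking $v=1$ proves the theorem.

Let $r\ge4$, and condition on the inputs. Replacing $(m,r)$ by $(m/2,\lfloor r/2\rfloor)$ changes (6) only by a constant factor. The two passes together respect the budget. Given the first pass, the second has mean $\bar A$, so $\hat A$ is unbiased.

Put $\gamma(v)=c_{\rm seq}(v)/N$. On $(0,1]$, the function $\gamma$ decreases and $v\gamma(v)$ increases. Since $v_0\ge1/N$, the definition of $v_0$ gives $\gamma(v_0)\le2v_0$.

Let $b=\max\{\bar A,v_0\}$. By (6), $\mathbb E(\tilde A-\bar A)^2\lesssim bv_0$, and hence $\mathbb E\hat v\lesssim b$. The conditional variance of $\hat A$ is at most a constant times
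$$\mathbb E[(\bar A+\hat v)\gamma(\hat v)].$$
We split this expectation into two parts.

- On $\{\hat v\ge b/2\}$, we have $\gamma(\hat v)\le2\gamma(b)$. This event contributes $O(b\gamma(b))$.
- The event $\{\hat v<b/2\}$ forces $b=\bar A$ and $\tilde A<\bar A/2$. By Chebyshev's inequality, it has probability $O(v_0/b)$. It contributes $O(v_0\gamma(v_0))=O(v_0^2)$.

Finally,
$$b\gamma(b)\le\frac{\psi_{\rm seq}(\bar A)+1/r}N+2v_0^2,\qquad v_0^2\le\frac{\log^2(eN)}{N^2}+\frac1{Nr}.$$
Average over the inputs, using the concavity of $\psi_{\rm seq}$, and add $\operatorname{Var}\bar A=K/n$. ∎

### A.4 Upper Bounds in Theorem 3

The zero estimate has risk at most $a^2$. For preplanned and sequential designs, (6) with $v=a$ gives the other entry of (2).

For a balanced design, take an integer $2\le t\le\min\{r,M\}$. Average $U_t$ over the first $\min\{n,\lfloor M/t\rfloor\}$ inputs. By (4), the risk is at most
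$$C\Big(A+\frac1{t^2}\Big)\Big(\frac1n+\frac tM\Big). \tag{7}$$
Choose $t=\min\{r,\lceil2/\sqrt a\rceil\}$. If $t\le M$, then (7) is at most a constant times
$$\frac an+\frac1{nr^2}+\frac{\sqrt a+1/r}M.$$
This suffices because $N\le nr$ and $N\le M$. If $t>M$, then $\sqrt a/N\ge a/3\ge a^2/3$, and the zero estimate suffices. ∎

## B Proofs of the Lower Bounds and the Corollary

### B.1 Two Reductions

A *coin of bias* $\delta\in[-1,1]$ outputs $y_\pm$ with probabilities $(1\pm\delta)/2$. We identify its outputs with $\pm1$. If $P_x$ and $Q_x$ are coins, then Assumption 1 holds and $\theta(x)=\kappa(\delta_P-\delta_Q)^2/4$.

Let $P_X$ be uniform on $S$ distinct points. Under hypothesis $h\in\{0,1\}$, draw the pairs $(\delta_P,\delta_Q)$ at these points independently from a law $\pi_h$. Place fair coins at all other points. Write $A_h=\mathbb E_{\pi_h}\theta$. The *transcript* consists of the data, the seed and the generated outputs.

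**Lemma 6.** *Suppose $A_0,A_1<a$. Fix a design and cut it off after $\lfloor20M\rfloor$ calls. Suppose that, for all large $S$, its two transcript laws have Kullback–Leibler divergence at most $1/2$ in one direction, conditionally on the $n$ inputs being distinct. Then every estimator using this design has maximal risk at least $(A_1-A_0)^2/80$ over $\mathcal P(a)$.*

*Proof.* Let $g=|A_1-A_0|>0$, and let $\rho$ be the maximal risk. As $S\to\infty$, the inputs are distinct with probability tending to one. By Pinsker's inequality, the two error probabilities of any test based on the truncated transcript sum to at least $1/2-o(1)$.

Under hypothesis $h$, the law of large numbers gives $A\le a$ and $|A-A_h|<g/4$ with probability tending to one. For each such pair, the run is cut off with probability at most $1/20$. Also, $\mathbb P(|\hat A-A|\ge g/4)\le16\rho/g^2$. The test that selects the $A_h$ nearest to $\hat A$ therefore has total error at most $1/10+32\rho/g^2+o(1)$. Hence $\rho\ge g^2/80$. ∎

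From now on, the inputs are distinct and there are at most $20M$ calls. We view the generator outputs at each point as a stream drawn in advance. For a stream law $\nu$ and a stopping time $\tau$, write $\nu^\tau$ for the law of the stopped stream. The next lemma is a version of the decomposition in [12]. In its applications below, the two laws of each finite initial segment are mutually absolutely continuous.

**Lemma 7.** *Suppose the data and seed have the same law under both hypotheses, and that the streams are independent given them. Suppose the two conditional laws $\nu_0,\nu_1$ of each stream satisfy*
$$\mathrm{KL}(\nu_0^\tau\|\nu_1^\tau)\le I\,\mathbb E_{\nu_0}\tau$$
*for every bounded stopping time $\tau$. Then the transcript divergence is at most $20MI$. For preplanned designs, it suffices to check deterministic $\tau$.*

*Proof.* Condition on the data and seed, and let $\tau_z$ be the number of calls at $z$. The transcript log-likelihood ratio is the sum, over the $S$ points $z$, of the log-likelihood ratios of the first $\tau_z$ outputs at $z$.

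Given all other streams, $\tau_z$ is a stopping time of stream $z$. Indeed, its first $t$ outputs then determine whether a $(t+1)$-st call is made there. By independence, the term for $z$ has expectation at most $I\,\mathbb E_0\tau_z$. Sum over $z$. In a preplanned design, each $\tau_z$ is fixed by the initial conditioning. ∎

### B.2 Rare Errors and Small Errors

Let one of $P,Q$ be fair everywhere, so that its outputs carry no information. Suppose the other is observed exactly $t$ times at each of $n_*$ inputs.

**Rare errors.** Give the unknown coin bias $1$ with probability $a(1+h\eta)/2$, and bias $0$ otherwise. Take $\eta=\frac12\min\{1,(n_*a)^{-1/2}\}$. Even if the $n_*$ biases are revealed, the inequality $\mathrm{KL}\le\chi^2$ bounds the divergence by $n_*a\eta^2\le1/4$. Since $A_1-A_0=\kappa a\eta/8$, Lemma 6 gives risk $\gtrsim\min\{a^2,a/n_*\}$.

**Small errors.** We use the classical random-sign prior. Give the unknown coin bias $0$ under hypothesis 0. Under hypothesis 1, give it bias $\pm\sqrt b$ with a uniform sign. At one input,
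$$1+\chi^2=\frac{(1+b)^t+(1-b)^t}2\le\cosh(tb)\le e^{t^2b^2/2}. \tag{8}$$
Since $\mathrm{KL}\le\log(1+\chi^2)$, the total divergence is at most $n_*t^2b^2/2$. Take $b=\min\{a,1/(t\sqrt{n_*})\}$ and apply Lemma 6 with $A_1-A_0=\kappa b/4$.

Together, the two constructions give
$$\text{risk}\gtrsim\min\Big\{a^2,\ \frac a{n_*}+\frac1{n_*t^2}\Big\}. \tag{9}$$
With $Q$ fair and $(n_*,t)=(n,r)$, this applies to every design:
$$R_{\rm seq}(a)\gtrsim\min\Big\{a^2,\ \frac an+\frac1{nr^2}\Big\}. \tag{10}$$
With $P$ fair, it applies to a balanced design with parameters $(n',t)$. Since $a/n'+1/(n't^2)\ge2\sqrt a/(n't)$, we obtain
$$R_{\rm bal}(a)\gtrsim\min\{a^2,\sqrt a/M\}. \tag{11}$$

When $r=1$, take $Q$ fair and $b=a$. The equality in (8) gives $\chi^2=0$, so $R_{\rm seq}(a)\gtrsim a^2$. This proves the last assertion of Theorem 3.

### B.3 The Cost of Finitely Many Real Outputs

We show that
$$R_{\rm seq}(a)\gtrsim\min\Big\{a^2,\frac1{Mr}\Big\}. \tag{12}$$
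A design may inspect a very large data set and call the generator only where the real outputs look unusual. We therefore use a prior under which all realizations of the real outputs are equally informative.

At each of the $S$ points, draw independent standard normal variables $u,u'$. Real outputs are signs of independent $\mathcal N(u,1)$ variables. Under hypothesis $h$, generated outputs are signs of independent $\mathcal N(u+h\sqrt b\,u',1)$ variables, where $0<b\le a$.

The bias function $u\mapsto2\Phi(u)-1$ is 1-Lipschitz, and its derivative is bounded away from zero on $[-2,2]$. Hence $A_0=0$ and $\kappa b\lesssim A_1\le\kappa b/4$.

Reveal the Gaussian observations themselves, which can only increase the divergence. The real data have the same law under both hypotheses. Given those data, the variables $u$ are independent Gaussians with known means. Their variance is $s=1/(r+1)$ at the observed inputs and $s=1$ elsewhere. After centering, a generator stream is i.i.d. $\mathcal N(\zeta,1)$ given $\zeta\sim\mathcal N(0,s+hb)$.

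Let $W_t$ be the sum of its first $t$ terms. Under hypothesis 0, the next term has conditional law
$$\mathcal N(\alpha_tW_t,\,1+\alpha_t),\qquad \alpha_t=\frac s{1+ts}.$$
Under hypothesis 1, the same formula holds with $\alpha_t'$, obtained by replacing $s$ with $s+b$. We have $0\le\alpha_t'-\alpha_t\le b/(1+ts)^2$.

For normal laws with variances at least one, the divergence is at most half the sum of the squared mean difference and the squared variance difference. The chain rule therefore gives
$$\mathrm{KL}(\nu_0^\tau\|\nu_1^\tau)\le\frac{b^2}2\sum_{t\ge0}\frac{\mathbb E_0[\mathbf 1\{t<\tau\}(W_t^2+1)]}{(1+ts)^4}.$$

Under hypothesis 0, the posterior mean $\alpha_tW_t$ is a martingale. Its increments have conditional variance $\alpha_t-\alpha_{t+1}\le s^2$. Stopping it at $t\wedge\tau$ gives $\mathbb E_0[\mathbf 1\{t<\tau\}\alpha_t^2W_t^2]\le s^2\,\mathbb E_0\tau$. Equivalently,
$$\mathbb E_0[\mathbf 1\{t<\tau\}W_t^2]\le(1+ts)^2\,\mathbb E_0\tau.$$
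Also, $\sum_{t\ge0}(1+ts)^{-2}\le1+1/s\le r+2$. Thus Lemma 7 applies with $I=b^2(r+3)/2\le2b^2r$. Taking $b=\min\{a,(80Mr)^{-1/2}\}$ in Lemma 6 proves (12).

### B.4 The Logarithmic Factors

We show that
$$R_{\rm seq}(a)\gtrsim\min\Big\{a^2,\frac{a\,\ell(a)}M\Big\},\qquad R_{\rm pre}(a)\gtrsim\min\Big\{a^2,\frac{a\,\ell(a)^2}M\Big\}. \tag{13}$$
The risks are nondecreasing in $a$, so it suffices to treat $a\le1/16$.

**The prior.** Let $P$ be fair everywhere. Put
$$J=\lfloor\log_{16}(1/a)\rfloor\asymp\ell(a),\qquad \delta_j=2^{-j},\qquad \omega_j=\frac{a4^j}J\quad(1\le j\le J).$$
Then $4^J\le a^{-1/2}$ and $\sum_j\omega_j\le1/3$.

Fix $\eta\in(0,1/2]$. Under hypothesis $h$, the generator coin has bias $\delta_j$ with probability $(1-h\eta)\omega_j$, and is fair otherwise. Every scale contributes equally to
$$A_h=\kappa(1-h\eta)a/4.$$

**Reduction to crossing probabilities.** Let $\mathbb P_*$ be the law of a fair stream $\epsilon_1,\epsilon_2,\dots$, and let $\mathbb P_j$ be the law under bias $\delta_j$. Define
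$$W_t=\sum_{i\le t}\epsilon_i,\qquad \Lambda_j(t)=\prod_{i\le t}(1+\delta_j\epsilon_i)\le e^{\delta_jW_t},\qquad F_t=\sum_j\omega_j(\Lambda_j(t)-1).$$
The density of $\nu_h^\tau$ with respect to $\mathbb P_*^\tau$ is $1+(1-h\eta)F_\tau$. Since $F_\tau\ge-1/3$, this density is at least $\frac12\max\{1,|F_\tau|\}$. Using $\mathrm{KL}\le\chi^2$, we get
$$\mathrm{KL}(\nu_0^\tau\|\nu_1^\tau)\le2\eta^2\,\mathbb E_*\min\{F_\tau^2,|F_\tau|\}.$$

Choose a threshold $H\in[2,2^J]$, and let $\rho_j$ be the first time that $\Lambda_j\ge H$. Write $F_\tau=F'+F''$, where
$$F'=\sum_j\omega_j\big(\Lambda_j(\tau\wedge\rho_j)-1\big).$$
This is the value at $\tau$ of a $\mathbb P_*$-martingale that starts at zero. Its increments are bounded in absolute value by
$$H\sum_j\omega_j\delta_j\le\frac{2a4^J}J\le\frac{2\sqrt a}J.$$
Hence $\mathbb E_*F'^2\le4a\,\mathbb E_*\tau/J^2$.

For the remainder, the event $\{\rho_j<\tau\}$ is determined at time $\rho_j\wedge\tau$. Changing measure at $\tau$ and at $\rho_j\wedge\tau$ gives
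$$\mathbb E_*|F''|\le\sum_j\omega_j\,\mathbb E_*\big[(\Lambda_j(\tau)+\Lambda_j(\rho_j))\mathbf 1\{\rho_j<\tau\}\big]=2\sum_j\omega_j\,\mathbb P_j(\rho_j<\tau).$$
Considering which of $|F'|$ and $|F''|$ is larger shows that $\min\{F_\tau^2,|F_\tau|\}\le4F'^2+2|F''|$. Therefore
$$\mathrm{KL}(\nu_0^\tau\|\nu_1^\tau)\lesssim\frac{\eta^2a}J\Big(\frac{\mathbb E_*\tau}J+\sum_{j=1}^J4^j\,\mathbb P_j(\rho_j<\tau)\Big). \tag{14}$$

**Sequential designs.** Take $H=2$. At the crossing time, $\Lambda_j(\rho_j)\le3$, so $\mathbb P_j(\rho_j<\tau)\le3\,\mathbb P_*(\rho_j<\tau)$.

Put $W^*=\max_{0\le t\le\tau}W_t$. The event $\{\rho_j<\tau\}$ forces $W^*\ge2^j\log2$. Summing a geometric series gives, on every path,
$$\sum_j4^j\,\mathbf 1\{\rho_j<\tau\}\le3(W^*)^2.$$
Doob's inequality gives $\mathbb E_*(W^*)^2\le4\,\mathbb E_*W_\tau^2=4\,\mathbb E_*\tau$. The sum over all $J$ scales in (14) is thus at most $36\,\mathbb E_*\tau$.

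Finally, $\mathbb E_*\tau\le\frac32\mathbb E_{\nu_0}\tau$, because $\nu_0$ gives weight at least $2/3$ to the fair coin. Lemma 7 applies with $I\lesssim\eta^2a/J$.

**Preplanned designs.** Now $\tau=t$ is deterministic, and we may assume $t\ge1$. Take $H=2^J$. Indices with $4^j\le4t/J$ contribute at most $6t/J$ to the sum in (14).

For each other index, $\delta_j^2t<J/4$. A crossing before time $t$ then requires
$$\max_{i\le t}\ \delta_j(W_i-i\delta_j)\ge J\log2-J/4\ge J/3.$$
Hoeffding's maximal inequality gives $\mathbb P_j(\max_{i\le t}(W_i-i\delta_j)\ge y)\le e^{-y^2/(2t)}$ for $y>0$. Using also $e^{-y}\le2/y^2$, we obtain
$$4^j\,\mathbb P_j(\rho_j<t)\le4^j\exp\Big(-\frac{J^24^j}{18t}\Big)\lesssim\frac{t^2}{J^44^j}.$$
Summed over $4^j>4t/J$, this is $O(t/J^3)$. Lemma 7 therefore applies with $I\lesssim\eta^2a/J^2$.

**Choice of $\eta$.** Let $d=1$ for sequential designs and $d=2$ for preplanned designs. Take
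$$\eta=c\min\big\{1,\ (J^d/(aM))^{1/2}\big\},$$
with $c\le1/2$ small enough that $20MI\le1/2$. Since $|A_1-A_0|=\kappa\eta a/4$, Lemma 6 proves (13).

**Completion of Theorem 3.** Lower bounds for sequential designs apply to all three classes. Combining (10)–(13) gives
$$R_\bullet(a)\gtrsim\min\Big\{a^2,\ \frac an+\frac1{nr^2}+\frac{\psi_\bullet(a)+1/r}M\Big\}.$$
In all three cases $\psi_\bullet(a)\lesssim\sqrt a$, so
$$\frac{\psi_\bullet(a)+1/r}{nr}\lesssim\frac an+\frac1{nr^2}.$$
We may therefore replace $M$ by $N=\min\{M,nr\}$. This is the lower bound in (2). ∎

### B.5 Proof of Corollary 4

**Upper bound.** Let $\varrho$ be the claimed rate. For any estimate $\hat A$ with positive part $\hat A_+$,
$$\big(\sqrt{\hat A_+}-\sqrt A\big)^2\le|\hat A-A|,\qquad A\big(\sqrt{\hat A_+}-\sqrt A\big)^2\le(\hat A-A)^2.$$
Use the first bound when $A\le\varrho$ and the second otherwise. It then suffices to achieve $\mathbb E(\hat A-A)^2\lesssim A\varrho+\varrho^2$.

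For preplanned and sequential designs, take $v=\min\{1,\chi_\bullet(N)+(Nr)^{-1/2}\}$. Then $c_\bullet(v)/N\lesssim v\le\varrho$, and (6) gives the required bound.

For balanced designs, take $t=\min\{r,\max\{2,\lfloor N^{1/3}\rfloor\}\}$ in (7). Then $1/n+t/M\lesssim\varrho$, and
$$\frac1{nt^2}+\frac1{tM}\lesssim\frac1{Nr}+\frac{N^{-2/3}}n+N^{-4/3}\lesssim\varrho^2.$$

**Lower bound.** Clip an estimator of $\sqrt A$ to $[0,\sqrt a]$ and square it. This shows that $R_\bullet(a)\le4a\,\mathcal E_\bullet$. By Theorem 3,
$$\mathcal E_\bullet\gtrsim\min\Big\{a,\ \frac1n+\frac{\psi_\bullet(a)+1/r}{aN}\Big\}.$$
The choices $a=1/n$, $a=(Nr)^{-1/2}$ and $a=\min\{1,\chi_\bullet(N)\}$ give the three terms. For the last choice we use $\ell(a)\asymp\log(eN)$. Solving $\chi_\bullet(N)\asymp\varepsilon^2$ gives the table. ∎

For a balanced design with two calls per input, (9) gives risk $\gtrsim\min\{a^2,1/M\}$. The same clipping argument with $a=M^{-1/2}$ shows that its mean squared error for AMMD is $\gtrsim M^{-1/2}$. It therefore needs at least order $\varepsilon^{-4}$ calls.
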